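\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hel}{\mathsf{Hel}}
\newcommand{\unif}{\mathrm{Unif}}
\newcommand{\crane}{\texttt{CRANE}}

\title{A Short Proof of PAC Reinforcement Learning\\ for Predictive State Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online reinforcement learning in regular Predictive State Representations (PSRs). Zhan, Uehara, Sun and Lee proved that the optimistic maximum likelihood algorithm \crane{} learns such systems with polynomially many samples. Their proof, like the sharper ones that followed, tracks estimation errors through products of observable operators. We give a short, self-contained proof that uses no such operators. We let the value function depend on two histories, one remembered by the agent and one that drives the environment. With the first held fixed, the Bellman residual is a linear function of the true predictive state, and the likelihood controls it. The usual linear bandit argument then finishes the proof. We recover the original theorem for the same algorithm, with one assumption fewer and with smaller polynomial factors.
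\end{abstract}

\section{Introduction}

A Predictive State Representation \citep{littman2001} summarizes the past of a partially observable system by the probabilities of a few future experiments, called core tests. PSRs include all finite POMDPs and make no reference to latent states. The main theorem of \citet{zhan2022} shows that, under a regularity condition, an optimistic maximum likelihood algorithm competes with the best history-dependent policy in a PSR after polynomially many episodes.

The proofs of this theorem and its extensions that we know of follow one plan. They write the probability of a trajectory as a product of observable operators, prove that these products are stable, and expand the difference of two products into one-step operator errors. They then bound those errors by the likelihood and add them up over iterations. An operator error is a sum of many absolute values of linear forms, so the last step usually calls for a special eluder lemma. This leads to the following question:
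\begin{center}
Can regular PSRs be analyzed with only Bellman residuals\\ and the standard linear bandit argument?
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c}
\toprule
 & One-step error & Summation over iterations\\
\midrule
\citet{zhan2022} & operator error & $\ell_1$ eluder lemma\\
\citet{liu2023} & operator error & sharper $\ell_1$ eluder lemma\\
\citet{chen2022} & operator error & generalized $\ell_2$ eluder lemma\\
\citet{zhong2022} & operator error & generalized $\ell_2$ eluder lemma\\
\citet{huang2023} & operator error & reduction to the elliptical potential\\
This paper & scalar Bellman residual & elliptical potential\\
\bottomrule
\end{tabular}
\caption{Ingredients of the analyses of online PSR learning. Each of the first five rows also needs an operator representation and a stability bound for operator products. Rows two to five treat wider classes than regular PSRs.}
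\end{table}

\paragraph{Contributions.} The answer is yes.
\begin{enumerate}
\item We prove Theorem~1 of \citet{zhan2022} from the definitions. The part specific to PSRs consists of one interpolation identity and one lemma. The rest is three standard estimates, each of which we prove in a few lines.
\item The proof drops their assumption on the last core test set. With no extra work it also gives, for their algorithm, the improved rate of \citet{chen2022}.
\begin{theorem*}[Informal]
In an $\alpha$-regular PSR of rank $d$ with $\alpha\le1$, horizon $H$, $A$ actions and $U$ core action sequences, the total suboptimality of $K$ iterations of \crane{} is $\widetilde O\big(\alpha^{-1}\sqrt{dAUH^3K\log N}\big)$, where $N$ is the bracket number of the model class.
\end{theorem*}
\end{enumerate}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. A matrix $M$ has pseudoinverse $M^\dagger$ and $\ell_1$ operator norm $\|M\|_{1\to1}$, so that $\|M^\top y\|_\infty\le\|M\|_{1\to1}\|y\|_\infty$. Juxtaposition of sequences means concatenation, and $\emptyset$ is the empty history.

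\paragraph{Organization.} Sections~\ref{sec:prelim} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:main} states the theorem and Section~\ref{sec:proof} proves it. The appendices contain the proofs of two general facts about the Hellinger distance and a comparison of exponents.

\subsection{Related Work}

\paragraph{Provably efficient RL for PSRs.} \citet{zhan2022} build on the optimistic MLE analysis of \citet{liu2022} for weakly revealing POMDPs. Wider classes of PSRs were then treated by \citet{liu2023}, \citet{chen2022} and \citet{zhong2022}, and a bonus-based algorithm was given by \citet{huang2023}. The closest analysis to ours is that of \citet{chen2022}. From it we take the idea of controlling squared errors at normalized predictive states by the Hellinger distance. \citet{huang2023} also fix the history seen by the policy before applying the elliptical potential lemma, although they do so for operator errors.

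\paragraph{Value link functions.} Writing a value function as the conditional mean of a function of future observations is the idea behind the value link functions of \citet{uehara2022}. The bridge operators of \citet{cai2022} are related. Our vectors $w_\tau$ are value link functions of the optimistic model. The model-free analysis of \citet{uehara2022} pays $(|\BO||\A|)^M$ in PSRs for policies with memory $M$. Here link functions appear only in the proof, and full memory costs nothing.

\paragraph{Standard tools.} We use the telescoping of Bellman residuals as in \citet{jiang2017}. The likelihood bound is classical \citep{geer2000,zhang2006}, with adaptive versions in \citet{agarwal2020} and \citet{liu2022}. The elliptical potential argument comes from linear bandits \citep{dani2008,abbasi2011}. We use its form for expected outer products, as in \citet{agarwal2020}.

\section{Preliminaries}\label{sec:prelim}

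The setting is that of \citet{zhan2022}.

\subsection{Predictive State Representations}

Let $\BO$ and $\A$ be finite sets of observations and actions, with $A=|\A|$. A history of length $h\le H$ is a sequence $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. A model $f$ specifies the law $\BP_f(\cdot\mid\tau_h)$ of the next observation. After step $H$, every model emits a fixed dummy observation. The true model is $f^*$, and we omit it from subscripts.

\paragraph{Policy and value.} A policy $\pi$ specifies action probabilities $\pi(a\mid\tau,o)$ for every history $\tau$ and next observation $o$. The law of a trajectory is
\begin{equation}\label{eq:factor}
\BP_f^\pi(\tau_H)=\prod_{h=1}^H\pi(a_h\mid\tau_{h-1},o_h)\cdot\prod_{h=1}^H\BP_f(o_h\mid\tau_{h-1}).
\end{equation}
The total reward is a known function $R(\tau_H)\in[0,H]$, and $V_f^\pi$ is its mean under $\BP_f^\pi$. We put $V^*=\max_\pi V^\pi$ and write $\E_\pi$ for expectation under $\BP^\pi$.

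\paragraph{Tests and core tests.} A test $t$ is an alternating sequence of observations and actions that starts and ends with an observation. We write $\BP_f(t\mid\sigma)$ for the probability of seeing the observations of $t$ when its actions are played after the history $\sigma$. This probability is defined to be $0$ if no policy reaches $\sigma$ under $f$. In all cases we have the chain rule
\begin{equation}\label{eq:chain}
\BP_f(oat\mid\sigma)=\BP_f(o\mid\sigma)\,\BP_f(t\mid\sigma oa).
\end{equation}

Fix finite sets of tests $\UC_1,\dots,\UC_H$. The predictive state of a history $\sigma$ of length $h<H$ is $q_f(\sigma)=[\BP_f(u\mid\sigma)]_{u\in\UC_{h+1}}$. Call a function on the histories of length $h$ \emph{$f$-linear} if it is a linear combination of functions $\sigma\mapsto\BP_f(t\mid\sigma)$, where the tests $t$ are arbitrary. The model $f$ is a PSR with core test sets $\{\UC_h\}$ if every $f$-linear function has the form $\langle m,q_f(\cdot)\rangle$.

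Let $\UC_{A,h}$ be the set of action sequences that occur in $\UC_h$, and let $U=\max_h|\UC_{A,h}|$. Distinct tests with the same action sequence are mutually exclusive events, so $\|q_f(\sigma)\|_1\le U$.

\paragraph{Minimum core histories.} Minimum core histories of length $h$ are histories $\sigma_f^1,\sigma_f^2,\dots$ whose predictive states form a basis for the span of all predictive states at that length. The core matrix $K_{h;f}$ has these states as its columns. When there are several choices, we take one that minimizes $\|K_{h;f}^\dagger\|_{1\to1}$. The PSR rank $d$ is the largest number of columns among the true core matrices $K_0,\dots,K_{H-1}$.

An $f$-linear function $F$ is determined by its values at the core histories:
\begin{equation}\label{eq:interp}
F(\sigma)=\big\langle [F(\sigma_f^j)]_j,\;K_{h;f}^\dagger\,q_f(\sigma)\big\rangle .
\end{equation}
To see this, write $F=\langle m,q_f(\cdot)\rangle$ and use $q_f(\sigma)=K_{h;f}K_{h;f}^\dagger q_f(\sigma)$ and $K_{h;f}^\top m=[F(\sigma_f^j)]_j$. This identity is the only structural fact about PSRs that we need.

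\subsection{Function Approximation}

The learner is given a class $\FC$ of models. An $\epsilon$-bracket is a pair of functions $g_1,g_2$ of $(\pi,\tau_H)$ with $\|g_2(\pi,\cdot)-g_1(\pi,\cdot)\|_1\le\epsilon$ for every $\pi$. It contains $f$ if $g_1(\pi,\tau_H)\le\BP_f^\pi(\tau_H)\le g_2(\pi,\tau_H)$ for all $\pi$ and $\tau_H$. The bracket number $\mathcal N_\FC(\epsilon)$ is the least number of $\epsilon$-brackets that cover $\FC$. For a run of $K$ iterations we put
\[
\epsilon_{\rm b}=1/(KHU),\qquad N=\mathcal N_\FC(\epsilon_{\rm b}).
\]

\section{Algorithm: \crane}\label{sec:alg}

For a policy $\nu$, a step $0\le h<H$ and a sequence $s\in\UC_{A,h+1}$, let
\[
\nu^{h,s}=\nu_{1:h-1}\circ\unif(\A)\circ s .
\]
This policy follows $\nu$ before step $h$, acts uniformly at step $h$, and plays $s$ from step $h+1$. For $h=0$ it starts with $s$. Here and below, actions are uniform once a prescribed sequence runs out.

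Let $L_k(f)=\sum\log\BP_f^\pi(\tau_H)$, where the sum is over the episodes $(\pi,\tau_H)$ collected before iteration $k$. Given a parameter $\beta$, iteration $k\in[K]$ of \crane{} \citep{zhan2022} has three parts.
\begin{itemize}
\item \textbf{Confidence set:} form $\B^k=\{f\in\FC: L_k(f)\ge\sup_{f'\in\FC}L_k(f')-\beta\}$.
\item \textbf{Optimism:} choose $(f^k,\pi^k)$ to maximize $V_f^\pi$ over $f\in\B^k$ and all policies $\pi$.
\item \textbf{Trajectory collection:} run $(\pi^k)^{h,s}$ for one episode, for each $0\le h<H$ and each $s\in\UC_{A,h+1}$.
\end{itemize}

\section{Main Result}\label{sec:main}

The following assumption combines Assumptions~1 and~3 of \citet{zhan2022}. We do not need their Assumption~2, which requires $\BO\subseteq\UC_H$.

\begin{assumption}\label{ass}
The class $\FC$ contains $f^*$. Every $f\in\FC$ is a PSR with core test sets $\{\UC_h\}$ and satisfies $\|K_{h;f}^\dagger\|_{1\to1}\le1/\alpha$ for $0\le h<H$.
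\end{assumption}

\begin{theorem}\label{thm}
Suppose Assumption~\ref{ass} holds, and fix an absolute constant $c\ge5$. For $\delta\in(0,1]$ and $K\ge1$, run \crane{} with $\beta=c\log(NKHU/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\sum_{k=1}^K(V^*-V^{\pi^k})\le O\Big(d^2H^{7/2}U^4A^2K^{1/2}\alpha^{-3}\log(KHN|\BO|A/\delta)\Big).
\end{equation}
More precisely, if $K\ge2$ and $\iota=\log(1+dHKU^3/\alpha^2)$, then on the same event
\begin{equation}\label{eq:sharp}
\sum_{k=1}^K(V^*-V^{\pi^k})\le13\,(1+1/\alpha)\sqrt{dAUH^3K\beta\iota}.
\end{equation}
\end{theorem}

The bound \eqref{eq:original} is Theorem~1 of \citet{zhan2022}. Dividing \eqref{eq:sharp} by $K$ gives a sample complexity bound.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, suppose that $K\ge2$ and
\[
K\ge169\,(1+1/\alpha)^2dAUH^3\beta\iota/\epsilon^2 .
\]
Then the uniform mixture of $\pi^1,\dots,\pi^K$ is $\epsilon$-optimal with probability at least $1-\delta$. The run uses at most $KHU$ episodes.
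\end{corollary}

\paragraph{Proof techniques.} A history plays two roles. It is the memory of the agent, and it determines what the environment does next. Only the second role has low rank. We give the two roles separate variables $\tau$ and $\sigma$ and define a scalar Bellman residual $e(\tau,\sigma)$. The regret is bounded by the diagonal values $e(\tau,\tau)$. For each fixed $\tau$, the function $e(\tau,\cdot)$ is linear in a feature of dimension at most $d$, and its mean square under past policies is small. The bound on the mean square is deterministic given the likelihood event and does not depend on $\tau$. Thus the exponential number of memories is never paid for.

\paragraph{Comparison with \citet{chen2022}.} For $\alpha\le1$, and after rescaling the total reward to $[0,1]$, Corollary~\ref{cor} uses $\widetilde O(dAU^2H^2\log N/(\alpha\epsilon)^2)$ episodes. This is the rate of \citet{chen2022} for regular PSRs, so only the proof is new. Their route constructs an operator representation and shows that regularity implies its B-stability. It then decomposes the error into B-errors, bounds the B-errors by Hellinger distances, and applies a generalized $\ell_2$ eluder lemma (see their Section~6). Our residual is a signed, reward-weighted analogue of a B-error, and Lemma~\ref{lem:residual} corresponds to their Hellinger bound. The other components are not needed. The one-line estimate \eqref{eq:link} replaces the representation and its stability. The decomposition is a scalar telescoping sum. No eluder lemma is required, because the residual is already linear.

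\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

We assume $K\ge2$ and prove \eqref{eq:sharp}. Appendix~\ref{app:exponents} deduces \eqref{eq:original} and covers $K=1$. Put $W=H(1+1/\alpha)$. There are four steps:
\begin{enumerate}
\item The confidence sets contain $f^*$, and their members fit the past experiments.
\item The value gap between a model and the truth is a sum of Bellman residuals.
\item The residuals of a model that fits the experiments are small in mean square.
\item Cauchy--Schwarz and the elliptical potential bound the regret.
\end{enumerate}

\subsection{Step 1: Control the Confidence Sets}

Define the squared Hellinger distance and its total over the experiments at step $h$:
\[
\Hel_f(\pi)=\Big\|\sqrt{\BP^\pi}-\sqrt{\BP_f^\pi}\Big\|_2^2,
\qquad
\Err_{f,h}(\nu)=\sum_{s\in\UC_{A,h+1}}\Hel_f(\nu^{h,s}).
\]
We set $\Err_{f,H}=0$. The following standard likelihood bound is proved in Appendix~\ref{app:mle}.

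\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, for all $k\in[K]$ we have $f^*\in\B^k$ and
\[
\sum_{i<k}\sum_{h=0}^{H-1}\Err_{f,h}(\pi^i)\le4\beta\qquad\text{for all }f\in\B^k .
\]
\end{lemma}

\subsection{Step 2: Decompose the Value Gap into Bellman Residuals}

Fix $f\in\FC$ and a policy $\pi$. Let $\tau$ and $\sigma$ be histories of the same length $h$. Suppose the environment $f$ continues from $\sigma$, while the policy and the reward behave as if the past were $\tau$. The expected total reward is
\[
V_f(\tau,\sigma)=\sum_{\omega}\BP_f(\omega\mid\sigma)\,\pi(\omega\mid\tau)\,R(\tau\omega)\in[0,H].
\]
Here $\omega=(o_{h+1},a_{h+1},\dots,o_H,a_H)$ is read as a test by dropping $a_H$, and $\pi(\omega\mid\tau)$ is the product of its action probabilities after $\tau$. For $h=H$ we put $V_f(\tau,\sigma)=R(\tau)$.

For $h<H$ the function $V_f(\tau,\cdot)$ is $f$-linear. Let $w_\tau=(K_{h;f}^\dagger)^\top[V_f(\tau,\sigma_f^j)]_j$. By \eqref{eq:interp} and Assumption~\ref{ass},
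\begin{equation}\label{eq:link}
V_f(\tau,\sigma)=\langle w_\tau,q_f(\sigma)\rangle\quad\text{for all }\sigma,
\qquad \|w_\tau\|_\infty\le H/\alpha .
\end{equation}

We now apply these same weights to the predictive states of either model. For $g\in\{f,f^*\}$, define
\[
v_g(\tau,\sigma)=
\begin{cases}
V_f^\pi, & h=0,\\
\langle w_\tau,q_g(\sigma)\rangle, & 0<h<H,\\
R(\tau), & h=H,
\end{cases}
\]
and, for $h<H$, the Bellman residual
\begin{equation}\label{eq:residual}
e_g(\tau,\sigma)=v_g(\tau,\sigma)-\sum_{o,a}\BP_g(o\mid\sigma)\,\pi(a\mid\tau,o)\,v_g(\tau oa,\sigma oa).
\end{equation}
For $g=f$ we have $v_f=V_f$, so conditioning on the next observation and action gives $e_f\equiv0$. For $g=f^*$, the sum in $e(\tau_h,\tau_h)$ equals $\E_\pi[v(\tau_{h+1},\tau_{h+1})\mid\tau_h]$. The diagonal residuals therefore telescope:
\begin{equation}\label{eq:telescope}
V_f^\pi-V^\pi=\E_\pi\sum_{h=0}^{H-1}e(\tau_h,\tau_h).
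\end{equation}

\subsection{Step 3: Bound the Residuals}

For a history $\sigma$ of length $h<H$, define the feature $\phi(\sigma)=K_h^\dagger q(\sigma)$. It depends only on the true model, has dimension at most $d$, and satisfies
\begin{equation}\label{eq:feature}
\|\phi(\sigma)\|_2\le\|\phi(\sigma)\|_1\le U/\alpha .
\end{equation}
We use the following general inequality, proved in Appendix~\ref{app:cond}.

\begin{lemma}\label{lem:cond}
Let $P$ and $Q$ be laws of a pair $(\sigma,\omega)$ on a finite set, and put $Q(\cdot\mid\sigma)=0$ when $Q(\sigma)=0$. Then
\[
\E_{\sigma\sim P}\big\|P(\cdot\mid\sigma)-Q(\cdot\mid\sigma)\big\|_1^2\le4\big\|\sqrt P-\sqrt Q\big\|_2^2 .
\]
\end{lemma}

The next lemma is the main step. In it $\tau$ is fixed and only $\sigma$ is random.

\begin{lemma}\label{lem:residual}
Let $\tau$ have length $h<H$. There is a vector $\theta_\tau$ with $\|\theta_\tau\|_\infty\le4UW$ such that $e(\tau,\sigma)=\langle\theta_\tau,\phi(\sigma)\rangle$ for all $\sigma$ of length $h$. Moreover, for every policy $\nu$,
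\[
\E_{\sigma\sim\BP^\nu}\big[e(\tau,\sigma)^2\big]\le8AUW^2\big(\Err_{f,h}(\nu)+\Err_{f,h+1}(\nu)\big).
\]
\end{lemma}

\begin{proof}
By the chain rule \eqref{eq:chain}, the residual \eqref{eq:residual} equals
\begin{equation}\label{eq:expand}
e_g(\tau,\sigma)=\sum_{u\in\UC_{h+1}}w_\tau(u)\,\BP_g(u\mid\sigma)
-\sum_{o,a}\sum_{u\in\UC_{h+2}}w_{\tau oa}(u)\,\pi(a\mid\tau,o)\,\BP_g(oau\mid\sigma).
\end{equation}
If $h=0$, the first sum is replaced by the constant $V_f^\pi$. If $h=H-1$, the second is replaced by $\sum_{o,a}R(\tau oa)\pi(a\mid\tau,o)\BP_g(o\mid\sigma)$.

Consider the following rules $\rho$ for acting from step $h+1$ on. There are at most $2U$ of them.
\begin{itemize}
\item[(i)] Play $s$, for some $s\in\UC_{A,h+1}$.
\item[(ii)] (Only if $h<H-1$.) On seeing $o$, draw $a\sim\pi(\cdot\mid\tau,o)$ and then play $s$, for some $s\in\UC_{A,h+2}$.
\end{itemize}
Let $\BP_g^\rho(\cdot\mid\sigma)$ be the law of the rest of the episode under $\rho$, taken to be $0$ if $\sigma$ is unreachable under $g$. Group the terms of each sum in \eqref{eq:expand} by the action sequence $s$ of $u$. Within a group, the weights $w$ multiply the probabilities of disjoint events under the corresponding rule. Since $e=e_{f^*}-e_f$, it follows that
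\begin{equation}\label{eq:pointwise}
|e(\tau,\sigma)|\le W\sum_\rho\big\|\BP^\rho(\cdot\mid\sigma)-\BP_f^\rho(\cdot\mid\sigma)\big\|_1\le4UW .
\end{equation}
This includes the two end cases. The constant at $h=0$ cancels. The reward term at $h=H-1$ contributes at most $H$ times the distance for any one rule, and $W=H/\alpha+H$.

By \eqref{eq:expand}, the function $e(\tau,\cdot)$ is $f^*$-linear; at $h=0$, constants are $f^*$-linear because $\sum_o\BP(o\mid\emptyset)=1$. So \eqref{eq:interp} and \eqref{eq:pointwise} give the first claim, with $\theta_\tau=[e(\tau,\sigma^j)]_j$.

For the second claim, square the first inequality in \eqref{eq:pointwise} and use Cauchy--Schwarz over $\rho$. Then apply Lemma~\ref{lem:cond} to the trajectory laws of the policy $\nu_{1:h}\circ\rho$ under $f^*$ and $f$. This gives
\[
\E_{\sigma\sim\BP^\nu}\big[e(\tau,\sigma)^2\big]\le8UW^2\sum_\rho\Hel_f(\nu_{1:h}\circ\rho).
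\]
The policy $\nu_{1:h}\circ\rho$ agrees with $\nu^{h,s}$ in case (i), and with $\nu^{h+1,s}$ in case (ii), except possibly at one step where the latter policy is uniform. Its action factor in \eqref{eq:factor} is thus at most $A$ times that of the latter. Since $\Hel_f$ is a nonnegative linear combination of action factors, the last sum is at most $A(\Err_{f,h}(\nu)+\Err_{f,h+1}(\nu))$.
\end{proof}

\subsection{Step 4: Sum over the Iterations}

What remains is the linear bandit argument. Work on the event of Lemma~\ref{lem:mle}. Put $\lambda=1/(dHU)$ and, for $0\le h<H$,
\[
G_{k,h}=\E_{\pi^k}\big[\phi(\tau_h)\phi(\tau_h)^\top\big],\qquad
\Lambda_{k,h}=\lambda I+\sum_{i<k}G_{i,h},\qquad
y_k=\sum_h\operatorname{tr}\big(\Lambda_{k,h}^{-1}G_{k,h}\big).
\]
Let $\theta_\tau^k$ be the vectors of Lemma~\ref{lem:residual} for the pair $(f^k,\pi^k)$. Apply that lemma with $\nu=\pi^i$ for each $i<k$, and then Lemma~\ref{lem:mle}. For every trajectory, with prefixes $\tau_h$, we get
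\[
\sum_h\|\theta^k_{\tau_h}\|_{\Lambda_{k,h}}^2\le\lambda dH(4UW)^2+8AUW^2\cdot8\beta\le80AUW^2\beta=:\Gamma .
\]
Let $\Delta_k=V^*-V^{\pi^k}\in[0,H]$. Since $f^*\in\B^k$, we have $V^*\le V_{f^k}^{\pi^k}$. By \eqref{eq:telescope} and Cauchy--Schwarz,
\[
\Delta_k\le\E_{\pi^k}\sum_h\langle\theta^k_{\tau_h},\phi(\tau_h)\rangle
\le\Big(\Gamma\;\E_{\pi^k}\sum_h\|\phi(\tau_h)\|^2_{\Lambda_{k,h}^{-1}}\Big)^{1/2}=\sqrt{\Gamma y_k}.
\]
Also $\Delta_k^2\le H^2\le\Gamma$. Hence
\[
\Delta_k^2\le\Gamma\min\{1,y_k\}\le2\Gamma\log(1+y_k)\le2\Gamma\sum_h\log\frac{\det\Lambda_{k+1,h}}{\det\Lambda_{k,h}} .
\]
The last step is $1+\sum_jx_j\le\prod_j(1+x_j)$, where the $x_j\ge0$ are the eigenvalues of all the matrices $\Lambda_{k,h}^{-1/2}G_{k,h}\Lambda_{k,h}^{-1/2}$, $0\le h<H$.

The right side telescopes in $k$. By \eqref{eq:feature}, every eigenvalue of $\Lambda_{K+1,h}/\lambda$ is at most $1+dHKU^3/\alpha^2$. Thus $\sum_k\Delta_k^2\le2\Gamma dH\iota$, and
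\[
\sum_{k=1}^K\Delta_k\le\sqrt{2\Gamma dHK\iota}\le13\,W\sqrt{dAUHK\beta\iota}.
\]
This is \eqref{eq:sharp}.\qed

\section{Conclusion}

We have reproved the PAC guarantee of \citet{zhan2022} without observable operators or eluder lemmas. Regularity lets us write each value function as a bounded combination of core test probabilities. Once the agent's memory is separated from the environment's history, the resulting Bellman residuals are linear and are controlled by the likelihood. The regret is then bounded as in a linear bandit.

\appendix

\section{Proofs of Lemmas in Section~\ref{sec:proof}}

\subsection{Proof of Lemma~\ref{lem:mle}}\label{app:mle}

Take a minimum cover of $\FC$ by $\epsilon_{\rm b}$-brackets, and let $g^\pi=g_2(\pi,\cdot)$ be the upper function of one bracket. The bracket contains a model, so $g^\pi\ge0$ and $\|g^\pi\|_1\le1+\epsilon_{\rm b}$. Put $b(\pi)=\sum_{\tau_H}\sqrt{g^\pi(\tau_H)\BP^\pi(\tau_H)}$. For each $f$ in the bracket, the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ gives
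\begin{equation}\label{eq:bracket}
\Hel_f(\pi)\le2\big\|\sqrt{\BP^\pi}-\sqrt{g^\pi}\big\|_2^2+2\|g^\pi-\BP_f^\pi\|_1\le4\big(1-b(\pi)\big)+4\epsilon_{\rm b}.
\end{equation}

To each episode $(\pi,\tau_H)$ attach the factor $\sqrt{g^\pi(\tau_H)/\BP^\pi(\tau_H)}\,\exp(1-b(\pi))$. Given the past, its mean is $b(\pi)\exp(1-b(\pi))\le1$. So the product of the factors collected before iteration $k$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ this product is at most $NK/\delta$ for all $N$ brackets and all $k\in[K]$.

Now take logarithms, and use $\BP_f^\pi\le g^\pi$, the bound \eqref{eq:bracket}, and the fact that there are at most $1/\epsilon_{\rm b}$ episodes. For all $f\in\FC$ and $k\in[K]$ we obtain
\[
L_k(f)-L_k(f^*)+\frac12\sum_{i<k}\sum_{h=0}^{H-1}\Err_{f,h}(\pi^i)\le2\log(NK/\delta)+2\le\beta,
\]
where the last step uses $c\ge5$ and $K\ge2$. Dropping the double sum shows that $f^*\in\B^k$. If $f\in\B^k$, then $L_k(f)-L_k(f^*)\ge-\beta$, so the double sum is at most $4\beta$.\qed

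\subsection{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

Fix $\sigma$ with $P(\sigma)>0$. Let $p=P(\cdot\mid\sigma)$, $q=Q(\cdot\mid\sigma)$, $b=\langle\sqrt p,\sqrt q\rangle$ and $t=\sqrt{Q(\sigma)/P(\sigma)}$. If $t>0$, Cauchy--Schwarz gives
\[
\|p-q\|_1^2\le\|\sqrt p-\sqrt q\|_2^2\,\|\sqrt p+\sqrt q\|_2^2=4(1-b^2)\le4(1-2tb+t^2)=4\|\sqrt p-t\sqrt q\|_2^2 .
\]
If $t=0$, the two ends of this chain are $1$ and $4$, so the inequality between them still holds. Multiply by $P(\sigma)$ and sum over $\sigma$.\qed

\section{Derivation of \eqref{eq:original} from \eqref{eq:sharp}}\label{app:exponents}

Put $x=U/\alpha$ and $\ell=\log(KHN|\BO|A/\delta)$. The feature of a true core history is a standard basis vector, so \eqref{eq:feature} gives $x\ge1$. The right side of \eqref{eq:original} is $O(d^2H^{7/2}A^2Ux^3K^{1/2}\ell)$.

If $A=1$, the regret is zero. Otherwise $\ell\ge\log2$, and the case $K=1$ follows because the regret is then at most $H$. For $K\ge2$, using $\log U\le\sqrt U$, we have
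\[
1+1/\alpha\le2x,\qquad
\beta\le c(\ell+\log U)=O(\sqrt U\,\ell),\qquad
\iota\le\log(2dHKUx^2)=O(d\sqrt U\,x\,\ell).
\]
The right side of \eqref{eq:sharp} is therefore $O(dH^{3/2}A^{1/2}Ux^{3/2}K^{1/2}\ell)$, which implies \eqref{eq:original}.\qed

\end{document}
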